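\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Certified relative-error computation of $H^m$ norms of shallow ReLU$^k$ networks without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error control for neural PDE solvers is based on norms of residuals. A good residual is small because large terms cancel, so its norm should be computed to \emph{relative} accuracy. We show that this is possible in polynomial time in every dimension for networks with one hidden layer, a fixed piecewise polynomial activation function such as ReLU$^k$, and arbitrary rational weights. On a box, for fixed even $p$ and every fixed order $m$ that the activation allows, a deterministic algorithm encloses the $W^{m,p}$ norm between bounds of ratio at most $1+\eps$. Its cost is polynomial in the dimension, the width, the bit length of the weights and $1/\eps$. For every fixed rational $p\in[1,\infty)$, a randomized algorithm reaches the same accuracy on convex polytopes. Both results rest on a stability theorem: if the neurons are regrouped along a minimum spanning forest of their hyperplanes, then the resulting terms cancel in $L^p$ by at most a factor polynomial in width and dimension, whatever the weights are. We deduce certified bounds for PINN residuals with polynomial coefficients, and for mass and stiffness matrices. The restriction on depth cannot be dropped: with one neuron in a second hidden layer, approximating the norm within any factor is NP-hard.
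\end{abstract}

\section{Introduction}

Neural networks are used as ansatz functions for partial differential equations (PDEs), for example in physics-informed neural networks (PINNs) \cite{raissi} and in the finite neuron method \cite{xu}. Their main promise lies in high dimensions, where one hidden layer already yields dimension-independent approximation rates for suitable function classes \cite{barron}.

A numerical solution also needs an error estimate, and the usual a posteriori estimates are function space norms of residuals. Gr\"undler, Maibaum and Petersen \cite{gmp} recently showed how to certify such norms by reading the weights of the network. Their algorithm AdaQuad combines interval arithmetic with adaptive subdivision into boxes. Point samples alone do not suffice for this task, because networks can concentrate on very small sets \cite{gv,gt}.

This raises the question of whether access to the weights removes the obstruction at an affordable cost. Subdivision is exponentially expensive. For $\relu(x_1+\dots+x_d)$ on $[0,1]^d$, whose $L^1$ norm is $d/2$, a partition into $N$ boxes $K$ leaves AdaQuad with a gap of at least $d\sum_K\vol(K)^{1+1/d}\ge dN^{-1/d}$. A relative gap $\eps$ thus needs $(2/\eps)^d$ boxes. Monte Carlo integration avoids this, but its relative error is not controlled. Three neurons can form a ridge of arbitrarily small thickness, and a single neuron can be active on an exponentially small corner. Finally, one may expand the squared $L^2$ norm into integrals over pairs of neurons. These integrals can cancel almost completely, and computing them to many digits is \#P-hard \cite{df}.

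In this work, we answer the question for one hidden layer by determining how such networks can cancel and where they can concentrate.

\subsection{Our contribution}

We give a fully polynomial approximation scheme for Sobolev norms of shallow networks with a fixed piecewise polynomial activation function. The weights need not be bounded, separated, random or generic. The method has three parts:
\begin{enumerate}
\item a metric on the hyperplanes of the neurons that is adapted to the domain;
\item a change of basis along a minimum spanning forest for this metric, which carries out the severe cancellations in exact arithmetic; and
\item approximate integration over boxes cut by a bounded number of half-spaces.
\end{enumerate}
The central result is Theorem~\ref{thm:stable}. On every convex body in $\R^d$, for $n$ hyperplanes and pieces of degree $k$, the $L^p$ norms of the new terms add up to at most $(150dn)^{4k+6}$ times the $L^p$ norm of the network. It has the following consequences, in which the activation, $m$ and $p$ are fixed, and $p$ is rational or infinite in the algorithmic statements.
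\begin{itemize}
\item Corollary~\ref{cor:local} shows that a network of unit $L^p$ norm can be large at a point only if some \emph{two} of its hyperplanes already confine that point to a set of small volume.
\item For boxes and even $p$, Theorem~\ref{thm:main}(i) gives deterministic bounds of ratio $1+\eps$ for the $W^{m,p}$ norm, in time polynomial in the input length and $1/\eps$. For boxes and all $p\in[1,\infty]$, part (ii) gives deterministic bounds whose ratio is polynomial in width and dimension.
\item For convex polytopes and $p<\infty$, Theorem~\ref{thm:main}(iii) gives relative accuracy $\eps$ in randomized polynomial time.
\item Corollaries~\ref{cor:gram} and~\ref{cor:pinn} certify mass and stiffness matrices on boxes, and PINN losses on the cube for operators with polynomial coefficients and shallow network data.
\end{itemize}
Section~\ref{sec:limits} shows, by reductions of a known type, that a second hidden layer, accuracy $1+\eps$ for $p=\infty$, and cost polynomial in $\log(1/\eps)$ are each intractable under standard assumptions.

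We do not obtain a deterministic $(1+\eps)$-scheme for finite $p$ that are not even, and we do not treat analytic activations such as $\tanh$. The polynomials in our running times have high degree, and we report no numerical experiments.

\subsection{Related work}

\paragraph{Certified norms and residuals.}
AdaQuad \cite{gmp} applies to any depth and to smooth activations. Its convergence theorem counts refinement rounds and gives no polynomial bound on the work. Bound propagation is used for PINN residuals in \cite{eiras}, and residual bounds are converted into error bounds in \cite{mukherjee}.

\paragraph{Integration of networks and its complexity.}
Feischl, Gr\"a{\ss}le and Zehetgruber \cite{fgz1,fgz2} relate network quadrature to satisfiability and counting problems, and note that one hidden layer can be integrated explicitly in fixed dimension. Networks with random weights are studied in \cite{dfz,wu}. NP-hardness of function norms of deeper ReLU networks goes back to \cite{rannen}; see \cite{froese} for the hardness of maximizing shallow ones.

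\paragraph{Stability and clusters of neurons.}
In one variable, the B-spline basis is stable in $L^p$ independently of the knots \cite{deboor}. Theorem~\ref{thm:stable} is a counterpart for hyperplanes, with a polynomial loss. The neuron basis itself is ill-conditioned \cite{hong}, and the map from weights to functions has no stable inverse in general \cite{prv,beg}. The ideas closest to our proof come from learning theory. Chen, Klivans and Meka \cite{ckm} restrict a shallow network to a random line and group nearly equal neurons, and \cite{cdgkm} groups neurons on several scales. Those works aim at an additive error under bounds on the weights. We also use lines and groups. The spanning forest lets us treat all scales at once, with no additive error.

\paragraph{Volumes and importance sampling.}
Volumes of convex bodies admit a randomized approximation scheme \cite{dfk}. Rounding and dynamic programming approximate the number of knapsack solutions \cite{dyer,gkmsvv} and the volume of knapsack polytopes \cite{ando}. Proposition~\ref{prop:volume} is a variant of this technique for constraints of arbitrary sign. Our randomized estimator follows Karp, Luby and Madras \cite{klm}, and its density plays the role of the Christoffel function in optimal sampling \cite{cm}. To our knowledge, no earlier polynomial-time algorithm, deterministic or randomized, approximates even the $L^2$ norm of an arbitrary shallow ReLU network on the cube to relative accuracy when the dimension is part of the input.

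\section{Preliminaries}

This section fixes notation and states the tools that we use.

\subsection{Function spaces and measures}

A convex body is a compact convex set with nonempty interior. Throughout, $\Omega\subset\R^d$ is a convex body with Lebesgue measure, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We assume $d\ge2$; the case $d=1$ is covered by adding a dummy variable. For a vector-valued $\Phi$ we set
\[
\|\Phi\|_{W^{m,p}}=\Big(\sum_i\sum_{|\alpha|\le m}\|D^\alpha\Phi_i\|_p^p\Big)^{1/p},
\]
with a maximum if $p=\infty$. We write $H^m=W^{m,2}$ and identify functions that agree almost everywhere.

Algorithms receive rational data in binary, and time means bit operations. Boxes are axis-aligned, and polytopes are given by inequalities. The input length is at least the dimension and at least the width.

\subsection{Neural networks}

We consider the following networks.

\begin{definition}
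A \emph{shallow network} of width $w$ is a map
\[
\Phi(x)=a_0+\sum_{j=1}^w a_j\,\sigma(w_j\cdot x+b_j),\qquad w_j\in\R^d,\quad b_j\in\R,
\]
with scalar or vector coefficients $a_j$. The activation $\sigma$ is piecewise polynomial of degree at most $k$, with finitely many rational knots and rational coefficients. When we consider $W^{m,p}$ with $m\ge1$, we assume $\sigma\in C^{m-1}(\R)$.
\end{definition}

Examples are $\relu^k(t)=\max\{t,0\}^k$ with $m\le k$, leaky ReLU, and spline activations. It is convenient to work in a larger class.

\begin{definition}
A \emph{ridge spline} of degree $k$ with $n$ hyperplanes is a function
\begin{equation}\label{eq:spline}
f=q_0+\sum_{j=1}^n q_jh_j,\qquad h_j=\one_{\{\ell_j>0\}},
\end{equation}
where the $\ell_j$ are affine and the $q_j$ are polynomials on $\R^d$ of degree at most $k$.
\end{definition}

\begin{remark}\label{rem:derivatives}
For $1\le|\alpha|\le m$, the weak derivative $D^\alpha\Phi$ equals $\sum_ja_jw_j^\alpha\sigma^{(|\alpha|)}(w_j\cdot x+b_j)$. Hence every $D^\alpha\Phi_i$ with $|\alpha|\le m$ is a ridge spline of degree $k$, with one hyperplane for each neuron and knot. For fixed $\sigma$ and $m$, all these ridge splines can be written down in polynomial time.
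\end{remark}

\subsection{Polynomials and convex bodies}

Our main analytic tool is the multivariate Remez inequality.

\begin{theorem}[\cite{bg}]\label{thm:remez}
Let $K\subset\R^s$ be a convex body, let $E\subset K$ have positive measure, and let $q$ be a polynomial of degree at most $k$. Then
\[
\sup_K|q|\le\Big(\frac{4s\vol(K)}{\vol(E)}\Big)^k\sup_E|q| .
\]
\end{theorem}

By Chebyshev's inequality, $|q|\le(2/\vol K)^{1/p}\|q\|_{L^p(K)}$ on at least half of $K$. Therefore
\begin{equation}\label{eq:nikolskii}
\sup_K|q|\le 2(8s)^k\vol(K)^{-1/p}\|q\|_{L^p(K)},\qquad 1\le p\le\infty .
\end{equation}

We also use Brunn's theorem, by which the area of parallel sections of a convex body is a unimodal function of the level. Linear programs, and volumes of polytopes of fixed dimension, can be computed exactly in polynomial time. The randomized algorithm needs one further result.

\begin{theorem}[\cite{dfk}]\label{thm:dfk}
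Given a full-dimensional rational polytope $P$ and $\eps,\gamma\in(0,1)$, one can do the following in randomized time polynomial in the input length, $1/\eps$ and $1/\gamma$: approximate $\vol(P)$ to relative error $\eps$ with probability at least $1-\gamma$, and sample from a distribution within total variation distance $\gamma$ of the uniform distribution on $P$.
\end{theorem}

As usual, sampled points are returned to a prescribed polynomial number of bits.

\section{Stable decomposition}

Our goal is to rewrite \eqref{eq:spline} as a sum of simple terms, none of which is much larger than $f$. If two hyperplanes nearly coincide, the identity
\[
q_1h_1+q_2h_2=(q_1+q_2)h_1+q_2(h_2-h_1)
\]
separates the total jump from a correction that is supported between the hyperplanes. With many hyperplanes, closeness occurs on many scales, and we have to decide which differences to form.

We first need a notion of distance. It must reflect the domain, since two hyperplanes that cut off very thin caps can be close in the Euclidean sense while their caps hardly overlap.

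\begin{definition}
An affine function $\ell$ is \emph{normalized} if $\min\{\max_\Omega\ell,\,-\min_\Omega\ell\}=1$. Let $c(t)=\max\{-1,\min\{1,t\}\}$. For normalized $\ell,\ell'$ we define
\[
\rho^+(\ell,\ell')=\max_{x\in\Omega}|c(\ell(x))-c(\ell'(x))|,\qquad
\rho(\ell,\ell')=\min\{\rho^+(\ell,\ell'),\,\rho^+(\ell,-\ell')\}.
\]
\end{definition}

A hyperplane that meets the interior of $\Omega$ is the zero set of a normalized function, which is unique up to sign. Since $c$ is odd, $\rho$ is a metric on these hyperplanes, and $\rho\le2$. The next proposition bounds $\rho$ when the normalization of one function is unknown.

\begin{proposition}\label{prop:normalize}
Let $\ell,\ell'$ be normalized and let $g$ be a nonzero multiple of $\ell'$. If $|g-\ell|\le\theta(1+|\ell|)$ on $\Omega$, then $\rho(\ell,\ell')\le16\theta$.
\end{proposition}

\begin{proof}
We may assume $\theta\le1/8$, since $\rho\le2$. After changing the signs of both $\ell$ and $g$ if necessary, we have $\max_\Omega\ell=1$ and $\min_\Omega\ell\le-1$. The map $t\mapsto t+\theta(1+|t|)$ is increasing, so $\max_\Omega g\le1+2\theta$. Evaluating at points with $\ell=\pm1$ gives $\max_\Omega g\ge1-2\theta$ and $\min_\Omega g\le-1+2\theta$. Hence $g/a=\pm\ell'$ for some $a\in[1-2\theta,1+2\theta]$, and
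\[
|g/a-\ell|\le\frac{|g-\ell|+|1-a|\,|\ell|}{a}\le4\theta(1+|\ell|).
\]
Where $|\ell|\le1$, this is at most $8\theta$. Where $\ell\le-1$, it gives $g/a\le-1+8\theta$. In both cases $|c(g/a)-c(\ell)|\le8\theta$.
\end{proof}

We also have to choose the side of a hyperplane on which a jump is placed.

\begin{definition}
A normalized $\ell$ is \emph{admissible} if $\max_\Omega\ell\le d$ and, for all $t>0$, the area of $\Omega\cap\{\ell=t\}$ is at most three times that of $\Omega\cap\{\ell=0\}$.
\end{definition}

\begin{proposition}\label{prop:admissible}
If $\ell$ is normalized, then $\ell$ or $-\ell$ is admissible. If $\Omega$ is a box and $\ell\le0$ at its center, then $\ell$ is admissible.
\end{proposition}

\begin{proof}
Choose the sign so that $\max_\Omega\ell=1$. Suppose $\min_\Omega\ell\le-d$. Central projection from a minimizer maps the section at level $t\in(0,1]$ into the section at level $0$. Their areas thus have ratio at most $(1+1/d)^{d-1}<3$. Otherwise $|\ell|\le d$ on $\Omega$. By unimodality, the area is then nonincreasing in $|t|$ on one side of $0$, and we make this the positive side.

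For a box, the central section is the largest, by symmetry and unimodality. If $\ell\le0$ at the center, then $\max_\Omega\ell=1$ and the area is nonincreasing for $t\ge0$.
\end{proof}

We can now state the decomposition. Changing the sign of some $\ell_j$ preserves the form \eqref{eq:spline}, because $q\one_{\{\ell>0\}}=q-q\one_{\{-\ell>0\}}$ almost everywhere.

\begin{algo}[$\mathrm{Decompose}(f,\Omega)$]\label{alg:decompose}
\emph{Input:} a ridge spline \eqref{eq:spline} and a convex body $\Omega$.
\begin{enumerate}
\item Absorb into $q_0$ all terms for which $\ell_j$ does not take both signs on $\Omega$. Merge terms with the same hyperplane, and normalize the $\ell_j$. Let $n$ now denote the number of remaining hyperplanes. If $n=0$, return $q_0$.
\item Set $\eta=1/(100dn)$ and $\rho_{ij}=\rho(\ell_i,\ell_j)$. Compute a minimum spanning forest of the graph whose edges are the pairs with $\rho_{ij}\le\eta$, with lengths $\rho_{ij}$.
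\item Choose a root in each tree and give it an admissible sign. Moving away from the root, choose the sign of every other $\ell_j$ so that $\rho^+(\ell_j,\ell_{\pi(j)})=\rho_{j\pi(j)}$, where $\pi(j)$ is the parent of $j$. Update the polynomials accordingly.
\item Let $A_j$ consist of $j$ and its descendants. Return $q_0$ and
\[
Q_j=\sum_{i\in A_j}q_i,\qquad
\chi_j=\begin{cases}h_j&\text{if $j$ is a root},\\ h_j-h_{\pi(j)}&\text{otherwise}.\end{cases}
\]
\end{enumerate}
\end{algo}

Telescoping along the paths to the roots gives
\begin{equation}\label{eq:decomp}
f=q_0+\sum_{j=1}^nQ_j\chi_j\qquad\text{on }\Omega .
\end{equation}
The $\chi_j$ depend only on $\Omega$ and the hyperplanes. The returned polynomials depend linearly on the given ones.

\subsection{Separation and stability}

Set $\delta_j=\eta$ if $j$ is a root and $\delta_j=\rho_{j\pi(j)}$ otherwise, so that $0<\delta_j\le\eta$. We choose a minimum spanning forest because of the following property: the gap between a subtree and its complement grows in proportion to the distance from the top of the subtree.

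\begin{proposition}\label{prop:separation}
If $i\in A_j$ and $l\notin A_j$, then $\delta_j+\rho_{ij}\le n\rho_{il}$. If $i$ and $j$ lie in the same tree, then $\rho^+(\ell_i,\ell_j)=\rho_{ij}\le(n-1)\eta$.
\end{proposition}

\begin{proof}
Within a tree, the triangle inequality gives $\rho^+(\ell_i,\ell_j)\le(n-1)\eta<1$. Since $\rho^+(\ell_j,-\ell_j)=2$, the other sign gives a larger value. This proves the second claim.

If $l$ lies in another tree, then $\rho_{il}>\eta$, while $\delta_j+\rho_{ij}\le n\eta$. If $l$ lies in the same tree, then the path from $i$ to $l$ contains the path from $i$ to $j$ and the edge from $j$ to $\pi(j)$. Every edge on this path has length at most $\rho_{il}$, since a longer edge could be exchanged for $\{i,l\}$. There are fewer than $n$ edges, and the triangle inequality finishes the proof.
\end{proof}

We now prove that \eqref{eq:decomp} is stable.

\begin{theorem}\label{thm:stable}
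Let $\Omega\subset\R^d$ be a convex body and let $f$ be a ridge spline of degree $k$ with $n\ge1$ hyperplanes. For all $1\le p\le\infty$, the output of Algorithm~\ref{alg:decompose} satisfies
\[
\|f\|_p\le\|q_0\|_p+\sum_j\|Q_j\chi_j\|_p\le\kappa\|f\|_p,\qquad \kappa=(150dn)^{4k+6}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:decomp}. Since $\kappa$ increases with $n$, we may assume that Step 1 of the algorithm removes nothing. We show that
\begin{equation}\label{eq:oneterm}
\|Q_j\chi_j\|_p\le n(150dn)^{4k+4}\|f\|_p\qquad\text{for every }j.
\end{equation}
As $\|q_0\|_p\le\|f\|_p+\sum_j\|Q_j\chi_j\|_p$ and $1+2n^2(150dn)^{4k+4}\le\kappa$, this suffices. Fix $j$ and write $\ell=\ell_j$, $A=A_j$ and $\delta=\delta_j$.

\emph{Step 1: coordinates.}
Join a minimizer and a maximizer of $\ell$ on $\Omega$ by a segment, and move the origin to the point of this segment where $\ell=0$. Let $u$ be the direction of the segment, scaled so that $\ell(u)=1$. Then $tu\in\Omega$ for $|t|\le1$.

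Write $x=y+tu$ with $\ell(y)=0$ and $t=\ell(x)$. Scale the measure on the hyperplane so that $dx=dy\,dt$, and denote it by $|\cdot|$. The section $S=\Omega\cap\{\ell=0\}$ is a convex body in the hyperplane and contains $0$. With $S'=(1-\frac1{2d})S$, convexity gives
\begin{align}
y\in S',\ |t|\le\tfrac1{2d}&\quad\Longrightarrow\quad y+tu\in\Omega,\label{eq:inner}\\
y+tu\in\Omega&\quad\Longrightarrow\quad y\in(1+|t|)S.\label{eq:outer}
\end{align}
For \eqref{eq:outer}, note that the segment from $y+tu$ to $-\operatorname{sign}(t)u$ meets the hyperplane at $y/(1+|t|)$. Bernoulli's inequality gives $|S'|\ge|S|/2$.

An affine function $\psi$ of $y$ satisfies $\psi(\lambda y)=\lambda\psi(y)-(\lambda-1)\psi(0)$. Hence \eqref{eq:outer} implies
\begin{equation}\label{eq:affine}
|\psi(y)|\le(1+2|t|)\max_S|\psi|\qquad\text{for }y+tu\in\Omega .
\end{equation}

\emph{Step 2: breakpoints.}
If $\ell_i$ is not constant in the direction $u$, write $\ell_i=s_i\,(t-\tau_i(y))$ with $s_i\neq0$ and $\tau_i$ affine. We call $\tau_i(y)$ the breakpoint of $i$ on the line through $y$. The remaining $h_i$ are constant on these lines and have no breakpoint.

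Let $i\in A$. By Proposition~\ref{prop:separation}, $|\ell_i-t|\le\rho_{ij}\le1/100$ on $\Omega\cap\{|t|\le1/2\}$, because no clipping occurs there. Evaluating at $\pm u/2$ and on $S$ shows that $i$ has a breakpoint, with
\begin{equation}\label{eq:tau}
|s_i-1|\le\tfrac1{50},\qquad \max_S|\tau_i|\le2\rho_{ij}\le2n\eta .
\end{equation}
By \eqref{eq:affine}, we have $|t|\le|\ell_i|/s_i+(1+2|t|)/50$ on $\Omega$, and therefore $1+2|t|\le3(1+|\ell_i|)$.

Now let $l\notin A$ have a breakpoint, and put $D_{il}=\max_S|\tau_i-\tau_l|$. The function $g=s_i(t-\tau_l(y))$ is a nonzero multiple of $\ell_l$. By \eqref{eq:affine}, it satisfies
\[
|g-\ell_i|=s_i|\tau_i-\tau_l|\le s_i(1+2|t|)D_{il}\le4D_{il}(1+|\ell_i|)\qquad\text{on }\Omega.
\]
Proposition~\ref{prop:normalize} yields $D_{il}\ge\rho_{il}/64>0$.

\emph{Step 3: good lines.}
By Theorem~\ref{thm:remez} for degree one, the set of $y\in S$ with $|\tau_i(y)-\tau_l(y)|\le D_{il}/(4dn^2)$ has measure at most $|S|/n^2$. There are at most $n^2/4$ pairs with $i\in A$ and $l\notin A$. Outside a set of measure $|S|/4$, all these pairs therefore satisfy
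\begin{equation}\label{eq:gap}
|\tau_i(y)-\tau_l(y)|>\frac{\rho_{il}}{256dn^2}\ge\frac{\delta+\rho_{ij}}{256dn^3}\ge\frac{\delta+|\tau_i(y)|}{M},\qquad M=512dn^3 .
\end{equation}
Here we used Proposition~\ref{prop:separation} and \eqref{eq:tau}.

For $y\in S'$, let $F(y)$ be the $L^p$ norm of $t\mapsto f(y+tu)$ on $|t|\le1/(2d)$. By \eqref{eq:inner}, Fubini's theorem and Chebyshev's inequality,
\begin{equation}\label{eq:line}
F(y)\le(8/|S|)^{1/p}\|f\|_p
\end{equation}
outside a set of measure $|S|/8$. So there is a set $G\subset S'$ with $|G|\ge|S|/8$ on which both \eqref{eq:gap} and \eqref{eq:line} hold.

\emph{Step 4: recovering $Q_j$ on a good line.}
Fix $y\in G$, and put $r_i=(\delta+|\tau_i|)/M$ for $i\in A$. Divide $A$ into at most $n$ runs, where two indices belong to the same run if no breakpoint from outside $A$ lies between their breakpoints. Consider a run with smallest breakpoint $\tau_a$ and largest breakpoint $\tau_b$. By \eqref{eq:gap}, the intervals
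\[
I_-=(\tau_a-r_a,\tau_a),\qquad I_+=(\tau_b,\tau_b+r_b)
\]
contain no breakpoint from outside $A$. They contain none from $A$ either, since it would belong to the run. By \eqref{eq:tau}, they lie in $|t|\le3n\eta\le1/(2d)$.

Thus $f(y+tu)$ coincides with polynomials $g_\pm(t)$ on $I_\pm$. Since $s_i>0$ for $i\in A$, the difference $g_+-g_-$ is the sum of $q_i(y+tu)$ over the run. Consequently $Q_j(y+tu)$ is the sum of $g_+-g_-$ over all runs, identically in $t$.

On at least half of $I_-$ we have $|g_-|\le(2/r_a)^{1/p}F(y)\le2M\delta^{-1/p}F(y)$. The interval $|t|\le2(\delta+|\tau_a|)$ has length $4Mr_a$ and contains both $I_-$ and $[-\delta,\delta]$. Theorem~\ref{thm:remez} in one variable gives
\[
\max_{|t|\le\delta}|g_-(t)|\le(32M)^k\,2M\delta^{-1/p}F(y).
\]
The same bound holds for $g_+$. Summing over the runs and using \eqref{eq:line}, we obtain
\begin{equation}\label{eq:good}
|Q_j|\le n(32M)^{k+1}(\delta|S|)^{-1/p}\|f\|_p\qquad\text{on }G\times[-\delta,\delta].
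\end{equation}

\emph{Step 5: extension to the support of $\chi_j$.}
The convex body $B=(1+\delta)S\times[-\delta,\delta]$ has volume at most $4\delta|S|$, which is at most $16$ times the volume of $G\times[-\delta,\delta]$. Theorem~\ref{thm:remez} and \eqref{eq:good} give
\begin{equation}\label{eq:B}
\sup_B|Q_j|\le n(32M)^{k+1}(64d)^k(\delta|S|)^{-1/p}\|f\|_p .
\end{equation}

Suppose that $j$ is not a root. At a point of $\Omega$ with $\chi_j\ne0$, exactly one of $\ell$ and $\ell_{\pi(j)}$ is positive, so $|t|\le\delta$. By \eqref{eq:outer}, the point lies in $B$. Hence $\|Q_j\chi_j\|_p\le4(\delta|S|)^{1/p}\sup_B|Q_j|$.

Suppose that $j$ is a root, so that $\delta=\eta$. By admissibility and \eqref{eq:outer}, the cap $\Omega\cap\{t>0\}$ has volume at most $3d|S|$ and lies in $(d/\eta)B$. Applying Theorem~\ref{thm:remez} on segments starting at the origin gives $|Q_j|\le(4d/\eta)^k\sup_B|Q_j|$ on the cap.

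In both cases,
\[
\|Q_j\chi_j\|_p\le(4d/\eta)^{k+1}(\delta|S|)^{1/p}\sup_B|Q_j| .
\]
Since $32M\cdot64d\cdot4d/\eta\le(150dn)^4$, inserting \eqref{eq:B} proves \eqref{eq:oneterm}.
\end{proof}

\subsection{Application to localization}

The $n$ hyperplanes may cut $\Omega$ into exponentially many regions, and \eqref{eq:nikolskii} bounds $f$ only in terms of the volumes of these regions. Theorem~\ref{thm:stable} lets us replace them by much larger sets.

\begin{definition}
A \emph{pair cell} is a subset of $\Omega$ of positive volume obtained by prescribing the values of $h_i$ and $h_j$ for two indices $i\le j$. We write $v(x)$ for the smallest volume of a pair cell containing $x$.
\end{definition}

There are at most $2n^2$ pair cells. They are convex, and $v$ is defined almost everywhere on $\Omega$.

\begin{corollary}\label{cor:local}
Under the assumptions of Theorem~\ref{thm:stable}, almost every $x\in\Omega$ satisfies
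\[
|f(x)|\le K\,v(x)^{-1/p}\|f\|_p,\qquad K=2(8d)^k\kappa .
\]
\end{corollary}

\begin{proof}
If $\chi_j(x)\neq0$, then, up to a null set, $x$ lies in a pair cell on which $|\chi_j|=1$. Applying \eqref{eq:nikolskii} on this cell gives $|Q_j(x)|\le2(8d)^kv(x)^{-1/p}\|Q_j\chi_j\|_p$. The same argument applies to $q_0$ on $\Omega$. Now sum and use Theorem~\ref{thm:stable}.
\end{proof}

\section{Results}

We now turn the decomposition into algorithms. The degrees of the polynomial running times may depend on $\sigma$, $m$ and $p$, but on nothing else.

\begin{theorem}\label{thm:main}
Fix $m\in\mathbb N_0$, an exponent $p\in[1,\infty]$ that is rational or infinite, and a piecewise polynomial activation $\sigma$ with rational data, of class $C^{m-1}$ if $m\ge1$. The input consists of a shallow network $\Phi$ of width $w$ on $\R^d$ with rational parameters, a rational domain $\Omega$, and a rational $\eps\in(0,1)$. In time polynomial in the input length and $1/\eps$, one can compute rational numbers $\underline B,\overline B$ with the following properties.
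\begin{enumerate}
\item[(i)] If $\Omega$ is a box and $p$ is an even integer, the algorithm is deterministic and
\begin{equation}\label{eq:enclosure}
\underline B\le\|\Phi\|_{W^{m,p}}\le\overline B\le(1+\eps)\underline B .
\end{equation}
\item[(ii)] If $\Omega$ is a box and $p$ is arbitrary, the algorithm is deterministic and \eqref{eq:enclosure} holds with $1+\eps$ replaced by $(2dw)^{C}$, where $C$ depends only on $\sigma$.
\item[(iii)] If $\Omega$ is a convex polytope and $p<\infty$, the algorithm is randomized and \eqref{eq:enclosure} holds with probability at least $3/4$.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:derivatives}, the Sobolev norm is the $\ell^p$ norm of a polynomially long list of $L^p$ norms of ridge splines. Relative bounds for the entries give the same relative bounds for the whole. It therefore suffices to treat $\|f\|_p$ for one ridge spline $f$ of fixed degree. This is done in Propositions~\ref{prop:even}, \ref{prop:allp} and~\ref{prop:random}.

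\subsection{Local integration bounds}

By an affine change of variables, we may take a box to be $[0,1]^d$. We call $P=\{x\in[0,1]^d:Ax\le b\}$ an \emph{$r$-cut cube} if $A$ and $b$ are rational and have at most $r$ rows. Such a set may be exponentially thin, so that it cannot be resolved by a coarse grid. We therefore integrate a few well-chosen coordinates exactly before rounding the others.

\begin{proposition}\label{prop:volume}
For fixed $r$, the volume of an $r$-cut cube can be computed to relative error $\eps\in(0,1)$, deterministically and in time polynomial in the input length and $1/\eps$.
\end{proposition}

\begin{proof}
Linear programming detects whether $\vol(P)=0$. If not, replace the cube by the bounding box of $P$ and rescale, so that $P$ touches all $2d$ facets. The average $x^0\in P$ of $2d$ touching points has all coordinates in $[\frac1{2d},1-\frac1{2d}]$.

Let $s\le r$ be the rank of $A$. The case $s=0$ is trivial. Otherwise fix $s$ independent rows, and choose $s$ columns that maximize the absolute value of the corresponding minor. By Cramer's rule, every other column is a combination of these with coefficients in $[-1,1]$. Splitting $x=(z,y)$ accordingly, we have $Ax=A'(z+Cy)$, where the entries of $C$ lie in $[-1,1]$. Thus
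\[
\vol(P)=\int_{[0,1]^{d-s}}g(Cy)\,dy,\qquad g(\xi)=\vol\{z\in[0,1]^s:A'(z+\xi)\le b\}.
\]

Put $\theta=\eps/(2d)$ and $x^0=(z^0,y^0)$. For $\|e\|_\infty\le\theta/(2d)$, we claim that
\begin{equation}\label{eq:homothety}
g\big((1-\theta)\xi+\theta Cy^0+e\big)\ge(1-\theta)^sg(\xi).
\end{equation}
Indeed, the map $z\mapsto(1-\theta)z+\theta z^0-e$ sends the set measured by $g(\xi)$ into the set measured on the left. It preserves the cube because $\theta z^0-e\in[0,\theta]^s$, and it preserves the inequalities by convexity.

Let $g^-(\xi)$ and $g^+(\xi)$ be the infimum and supremum of $g$ within $\ell^\infty$ distance $\beta=\theta/(4d)$ of $\xi$. Then \eqref{eq:homothety} gives
\[
g^-\big(C((1-\theta)y+\theta y^0)\big)\ge(1-\theta)^sg^+(Cy).
\]
The homothety $y\mapsto(1-\theta)y+\theta y^0$ maps the cube into itself. Integration therefore shows that $V^\pm=\int g^\pm(Cy)\,dy$ satisfy $V^-\ge(1-\theta)^dV^+\ge(1-\eps/2)V^+$.

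Round the entries of $C$ and $y$ down to multiples of $1/N$, where $N=\lceil2d/\beta\rceil$, and call the results $\tilde C$ and $\tilde y$. Then $\|\tilde C\tilde y-Cy\|_\infty\le\beta$. Hence both $\vol(P)$ and $V=\int g(\tilde C\tilde y)\,dy$ lie in $[V^-,V^+]$, and $V$ has relative error at most $\eps$.

The vector $\tilde C\tilde y$ and its partial sums lie in $N^{-2}\mathbb Z^s\cap[-d,d]^s$, a set of polynomial size. Its distribution can thus be computed exactly by adding one coordinate of $\tilde y$ at a time. Each value of $g$ is the volume of a rational polytope of dimension at most $r$. So $V$ is computable in polynomial time.
\end{proof}

Next, we pass from volumes to polynomials. To avoid new cancellations, we use coordinates adapted to $P$, found as in \cite{lenstra}.

\begin{proposition}\label{prop:poly}
Fix $r,s\ge1$. Given an $r$-cut cube $P$ of positive volume and $\eps\in(0,1)$, one can compute, deterministically and in time polynomial in the input length and $1/\eps$, a rational linear functional $I_P$ and a norm $N_P$ on the polynomials of degree at most $s$ such that
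\[
\Big|I_P(Q)-\int_PQ\Big|\le\eps\int_P|Q|,\qquad
2^{-s}\sup_P|Q|\le N_P(Q)\le C_s(d+1)^s\sup_P|Q| .
\]
Both can be evaluated in polynomial time, and $C_s$ depends only on $s$.
\end{proposition}

\begin{proof}
Find $d+1$ affinely independent vertices of $P$, and let $\lambda_0,\dots,\lambda_d$ be their barycentric coordinates. If $|\lambda_i|>2$ at some vertex of $P$, which linear programming detects, use this vertex in place of the $i$-th one. Each exchange more than doubles the volume of the simplex. This volume starts at a positive rational number of polynomial length and stays at most $1$. After polynomially many exchanges, we therefore have $|\lambda_i|\le2$ on $P$ for all $i$.

Since $\sum_i\lambda_i=1$, there is a unique expansion $Q=\sum_{|\alpha|=s}c_\alpha\lambda^\alpha$. Set $N_P(Q)=\sum_\alpha|c_\alpha|$. The lower bound for $N_P$ is immediate. The coefficient $c_\alpha$ is determined by the restriction of $Q$ to a face of the simplex with at most $s$ vertices. Equivalence of norms on a standard simplex of bounded dimension gives $|c_\alpha|\le C_s\sup_P|Q|$. There are at most $(d+1)^s$ coefficients, which proves the upper bound.

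Write $\lambda_i=4\mu_i-2$, so that $0\le\mu_i\le1$ on $P$. For $t\le s$,
\[
\int_P\mu_{i_1}\cdots\mu_{i_t}=\vol\{(x,z)\in P\times[0,1]^t:\ z_a\le\mu_{i_a}(x)\text{ for }a=1,\dots,t\}
\]
is the volume of an $(r+t)$-cut cube. Proposition~\ref{prop:volume} with accuracy $\eps'$ thus yields every moment $\int_P\lambda^\alpha$ with error at most $6^s\eps'\vol(P)$. Define $I_P$ by these approximate moments. By \eqref{eq:nikolskii} with $p=1$, its error is at most
\[
6^s\eps'\vol(P)N_P(Q)\le6^s\eps'\,C_s(d+1)^s\,2(8d)^s\int_P|Q| .
\]
It remains to choose $\eps'$ polynomially small.
\end{proof}

\subsection{Deterministic norm bounds}

On a box, Algorithm~\ref{alg:decompose} runs exactly and in polynomial time. Indeed, $c(\ell_i)\pm c(\ell_j)$ is affine on each of at most nine polytopes that cover $\Omega$, so $\rho_{ij}$ is found by linear programming. Admissible signs are supplied by Proposition~\ref{prop:admissible}.

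Splitting each $\chi_j$ into its positive and negative part, and discarding null sets, we obtain
\begin{equation}\label{eq:atoms}
f=\sum_{a=1}^{J}R_a\one_{P_a},\qquad J\le2n+1,\qquad
\Big\|\sum_a|R_a|\one_{P_a}\Big\|_p\le\kappa\|f\|_p .
\end{equation}
Here the $P_a$ are $2$-cut cubes and the $R_a$ have degree at most $k$. The inequality is Theorem~\ref{thm:stable}. We may assume $k\ge1$.

\begin{algo}[$\mathrm{Norm}_p(f,\eps)$]\label{alg:norm}
\emph{Input:} a rational ridge spline $f$ on a box, an even $p$, and $\eps\in(0,1)$.
\begin{enumerate}
\item Compute \eqref{eq:atoms}.
\item For each $\mathbf a\in\{1,\dots,J\}^p$ such that $P_{\mathbf a}=P_{a_1}\cap\dots\cap P_{a_p}$ has positive volume, compute $I_{P_{\mathbf a}}$ from Proposition~\ref{prop:poly}, with $r=2p$, $s=kp$ and accuracy $\eps\kappa^{-p}$.
\item Return $Y=\sum_{\mathbf a}I_{P_{\mathbf a}}(R_{a_1}\cdots R_{a_p})$.
\end{enumerate}
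\end{algo}

\begin{proposition}\label{prop:even}
For fixed degree $k$ and fixed even $p$, Algorithm~\ref{alg:norm} runs in time polynomial in the input length and $1/\eps$, and
\[
\frac{Y}{1+\eps}\le\|f\|_p^p\le\frac{Y}{1-\eps}.
\]
\end{proposition}

\begin{proof}
Both $J^p$ and $\kappa^p$ are polynomial in $d$ and $n$, which gives the running time. Since $p$ is even, $\|f\|_p^p=\sum_{\mathbf a}\int_{P_{\mathbf a}}R_{a_1}\cdots R_{a_p}$. By Proposition~\ref{prop:poly} and \eqref{eq:atoms},
\[
\big|Y-\|f\|_p^p\big|\le\eps\kappa^{-p}\sum_{\mathbf a}\int_{P_{\mathbf a}}|R_{a_1}\cdots R_{a_p}|
=\eps\kappa^{-p}\Big\|\sum_a|R_a|\one_{P_a}\Big\|_p^p\le\eps\|f\|_p^p .\qedhere
\]
\end{proof}

Reducing $\eps$ by a constant factor and rounding $p$-th roots outward proves Theorem~\ref{thm:main}(i). Part (ii) follows from the next statement.

\begin{proposition}\label{prop:allp}
Let $v_a\in[\frac12\vol(P_a),\,2\vol(P_a)]$ be computed by Proposition~\ref{prop:volume}. For $1\le p\le\infty$, the number $Y=\max_aN_{P_a}(R_a)\,v_a^{1/p}$ satisfies
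\[
\frac{Y}{4C_k(d+1)^k(8d)^k\kappa}\le\|f\|_p\le2^{k+1}(2n+1)\,Y .
\]
\end{proposition}

\begin{proof}
For the upper bound, use the triangle inequality in \eqref{eq:atoms} and $\sup_{P_a}|R_a|\le2^kN_{P_a}(R_a)$. For the lower bound, Proposition~\ref{prop:poly} and \eqref{eq:nikolskii} give
\[
N_{P_a}(R_a)\,v_a^{1/p}\le4C_k(d+1)^k(8d)^k\|R_a\|_{L^p(P_a)} .
\]
By \eqref{eq:atoms}, the last norm is at most $\kappa\|f\|_p$.
\end{proof}

For $p=2$, one computation serves all output weights at once.

\begin{corollary}\label{cor:gram}
Fix $\sigma$ and $m$ as in Theorem~\ref{thm:main}. Let $G$ be the Gram matrix of rational neurons $\sigma(w_j\cdot x+b_j)$ on a rational box, for the $H^m$ inner product or for its part of order $m$. In time polynomial in the input length and $1/\eps$, one can deterministically compute a rational symmetric matrix $\tilde G$ with
\[
(1-\eps)\,a^TGa\le a^T\tilde Ga\le(1+\eps)\,a^TGa\qquad\text{for all }a\in\R^w .
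\]
\end{corollary}

\begin{proof}
The sets in \eqref{eq:atoms} and the functionals $I_{P_{\mathbf a}}$ depend only on the hyperplanes, and the polynomials depend linearly on the output weights. For each derivative, the output of Algorithm~\ref{alg:norm} with $p=2$ is therefore a rational quadratic form in these weights. The estimate of Proposition~\ref{prop:even} holds for all their real values. Now sum over the derivatives.
\end{proof}

In particular, the cost does not grow with the condition number of $G$ other than through the input length.

\subsection{Randomized norm bounds}

For other exponents, Corollary~\ref{cor:local} tells us where to sample: it suffices to draw uniform points from each pair cell. The forest is needed only for the analysis.

\begin{proposition}\label{prop:random}
Fix $k$ and a rational $p\in[1,\infty)$. Given a rational ridge spline $f$ of degree $k$, a rational polytope $\Omega$ and $\eps,\gamma\in(0,1)$, one can approximate $\|f\|_p^p$ to relative error $\eps$ with probability at least $1-\gamma$, in time polynomial in the input length, $1/\eps$ and $1/\gamma$.
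\end{proposition}

\begin{proof}
After Step 1 of Algorithm~\ref{alg:decompose}, we have $f=0$ exactly when all polynomials vanish, so this case can be recognized. Assume $T=\|f\|_p^p>0$. By adding a zero term, we may also assume $n\ge1$.

List the pair cells $P$ by linear programming. By Theorem~\ref{thm:dfk}, with probability at least $1-\gamma/3$ we obtain numbers $v_P$ with $|\vol(P)/v_P-1|\le\eps/4$ for all of them. Define
\[
\omega(x)=\sum_P\frac{\one_P(x)}{v_P},\qquad
e_P=\frac1{\vol(P)}\int_P\frac{|f|^p}{\omega}.
\]
Then $T=\sum_Pe_P\vol(P)/v_P$. The $e_P$ are nonnegative, so $\sum_Pe_P$ is within $\eps T/3$ of $T$.

Since $\omega\ge1/(2v)$, Corollary~\ref{cor:local} gives $0\le|f|^p/\omega\le2K^pT$ almost everywhere. By Hoeffding's inequality,
\[
O\big(K^{2p}n^4\eps^{-2}\log(2n/\gamma)\big)
\]
uniform samples from each cell determine all $e_P$ within $\eps T/(6n^2)$, with probability at least $1-\gamma/3$. Their sum then has error at most $\eps T/3$. We draw the samples by Theorem~\ref{thm:dfk}, with total variation errors that add up to at most $\gamma/6$.

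It remains to account for rounding. On some cell of the hyperplane arrangement, which is a full-dimensional rational polytope, $f$ is a nonzero rational polynomial of fixed degree. Hence $\log(1/T)$ is polynomially bounded. The same holds for $|\log v_P|$ and for the logarithms of the Lipschitz constants of the pieces of $f$. With polynomially many bits, the probability that rounding moves some sample across a hyperplane or out of $\Omega$ is thus at most $\gamma/6$. If this does not happen, rounding changes the result by at most $\eps T/3$.
\end{proof}

A union bound over the derivatives completes the proof of Theorem~\ref{thm:main}.

\subsection{Neural network residual bounds}

Let $\Omega=[0,1]^d$ and consider the problem $\mathcal Du=g$ in $\Omega$, $u=g_0$ on $\partial\Omega$, where
\[
\mathcal Du=-\sum_{i,j}a_{ij}u_{x_ix_j}+\sum_ib_iu_{x_i}+c_0u .
\]

\begin{corollary}\label{cor:pinn}
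Fix a piecewise polynomial $\sigma\in C^1(\R)$ with rational data, for example $\relu^k$ with $k\ge2$. Let the coefficients of $\mathcal D$ be rational polynomials and $g$ a rational ridge spline, all of fixed degree. Let $g_0$ and $\Phi$ be rational scalar shallow networks. Then
\[
\|\mathcal D\Phi-g\|_{L^2(\Omega)}\qquad\text{and}\qquad\|\Phi-g_0\|_{L^2(\partial\Omega)}
\]
can each be enclosed between bounds of ratio at most $1+\eps$, deterministically and in time polynomial in the input length and $1/\eps$.
\end{corollary}

\begin{proof}
The interior residual is a ridge spline of fixed degree. So is the boundary residual on each of the $2d$ facets. Apply Proposition~\ref{prop:even}.
\end{proof}

\begin{remark}
For $\mathcal D=-\Delta$ and a solution $u\in H^2(\Omega)$, the usual duality argument turns these two numbers into the certificate
\[
\|u-\Phi\|_{L^2(\Omega)}\le\frac{1}{\pi^2d}\|\Delta\Phi+g\|_{L^2(\Omega)}+\|\Phi-g_0\|_{L^2(\partial\Omega)} .
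\]
To check the constants, put $e=u-\Phi$ and solve $-\Delta z=e$ with $z=0$ on $\partial\Omega$. The sine series of $z$ gives $\|z\|_2\le\|e\|_2/(\pi^2d)$, $\|\nabla z\|_2\le\|e\|_2/\pi$ and $\sum_i\|z_{x_ix_i}\|_2^2\le\|e\|_2^2$. Hence
\[
\|\partial_\nu z\|_{L^2(\partial\Omega)}^2=\sum_i\int_\Omega\partial_{x_i}\big((2x_i-1)z_{x_i}^2\big)\le\Big(\frac2{\pi^2}+\frac2\pi\Big)\|e\|_2^2\le\|e\|_2^2 .
\]
Now apply the Cauchy--Schwarz inequality to $\|e\|_2^2=-\int_\Omega z\,\Delta e-\int_{\partial\Omega}e\,\partial_\nu z$.
\end{remark}

\subsection{Limits of certification}\label{sec:limits}

Finally, we record three directions in which Theorem~\ref{thm:main} cannot be extended. The first two reductions are variants of known ones \cite{rannen,froese,fgz1}, and the third is immediate from \cite{df}. We include them to locate the boundary of our result.

\begin{proposition}\label{prop:hard}
Let $\sigma=\relu$ and $\Omega=[0,1]^d$, with $d$ part of the input.
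\begin{enumerate}
\item[(i)] For networks with two hidden layers, the second of which has one neuron, it is NP-hard to decide whether $\|\Phi\|_p>0$. Approximation within any factor is therefore NP-hard, for every $p$.
\item[(ii)] Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:main}(i) does not hold for $p=\infty$ and $m=0$.
\item[(iii)] Unless $\mathrm{FP}=\#\mathrm P$, the $L^2$ and $H^1$ norms of a single neuron cannot both be computed to relative error $\eps$ in time polynomial in the input length and $\log(1/\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a 3-CNF formula in $d$ variables with $t$ clauses, each containing distinct variables. For a clause $C$, let $L_C(x)$ be the sum of $x_i$ over its positive literals and of $1-x_i$ over its negative ones. On the cube,
\[
\Psi(x)=\sum_i\min\{x_i,1-x_i\}+\sum_C\relu(1-L_C(x))
\]
is a shallow ReLU network with $0\le\Psi\le d+t$. It vanishes at every satisfying assignment. If the formula is unsatisfiable, a vertex nearest to $x$ violates some clause $C$. Then $L_C(x)\le\sum_i\min\{x_i,1-x_i\}$, and so $\Psi(x)\ge1$.

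The continuous function $\relu(1-\Psi)$ is thus nonzero exactly when the formula is satisfiable, which proves (i). The supremum of $d+t-\Psi$ is $d+t$ in the satisfiable case and at most $d+t-1$ otherwise. Taking $\eps=1/(2(d+t))$ proves (ii).

For (iii), let $\Phi(x)=\relu(b-a\cdot x)$ with positive integers $a_i$ and $b$, and let $V=\vol\{x\in\Omega:a\cdot x\le b\}$. Then $\|\Phi\|_{H^1}^2-\|\Phi\|_2^2=V\sum_ia_i^2$. By inclusion--exclusion, $V$ is an integer multiple of $(d!\,a_1\cdots a_d)^{-1}$, so polynomially many digits of the two norms determine it exactly. Computing $V$ is \#P-hard \cite{df}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ando} E.~Ando and S.~Kijima. An FPTAS for the volume computation of 0-1 knapsack polytopes based on approximate convolution. \emph{Algorithmica} 76, 2016.

\bibitem{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.

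\bibitem{beg} J.~Berner, D.~Elbr\"achter and P.~Grohs. How degenerate is the parametrization of neural networks with the ReLU activation function? \emph{NeurIPS}, 2019.

\bibitem{bg} Yu.~A.~Brudnyi and M.~I.~Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.

\bibitem{cdgkm} S.~Chen, Z.~Dou, S.~Goel, A.~Klivans and R.~Meka. Learning narrow one-hidden-layer ReLU networks. \emph{COLT}, 2023.

\bibitem{ckm} S.~Chen, A.~Klivans and R.~Meka. Efficiently learning one hidden layer ReLU networks from queries. \emph{NeurIPS}, 2021.

\bibitem{cm} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3, 2017.

\bibitem{deboor} C.~de~Boor. Splines as linear combinations of B-splines. A survey. In \emph{Approximation Theory II}, Academic Press, 1976.

\bibitem{dfz} J.~Dick, M.~Feischl and F.~Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526, 2026.

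\bibitem{dyer} M.~Dyer. Approximate counting by dynamic programming. \emph{STOC}, 2003.

\bibitem{df} M.~Dyer and A.~Frieze. On the complexity of computing the volume of a polyhedron. \emph{SIAM J. Comput.} 17, 1988.

\bibitem{dfk} M.~Dyer, A.~Frieze and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38, 1991.

\bibitem{eiras} F.~Eiras, A.~Bibi, R.~Bunel, K.~Dvijotham, P.~Torr and M.~P.~Kumar. Efficient error certification for physics-informed neural networks. arXiv:2305.10157, 2023.

\bibitem{fgz1} M.~Feischl, B.~Gr\"a{\ss}le and F.~Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.

\bibitem{fgz2} M.~Feischl, B.~Gr\"a{\ss}le and F.~Zehetgruber. Fast quadrature of neural networks via \#SAT. arXiv:2611.40815, 2026.

\bibitem{froese} V.~Froese, M.~Grillo and M.~Skutella. Complexity of injectivity and verification of ReLU neural networks. \emph{COLT}, 2025.

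\bibitem{gkmsvv} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. An FPTAS for \#Knapsack and related counting problems. \emph{FOCS}, 2011.

\bibitem{gt} P.~Grohs and M.~Tr\"odler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026.

\bibitem{gv} P.~Grohs and F.~Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. \emph{Found. Comput. Math.} 24, 2024.

\bibitem{gmp} J.~Gr\"undler, M.~Maibaum and P.~Petersen. Certified and accurate computation of function space norms of deep neural networks. arXiv:2603.06431, 2026.

\bibitem{hong} Q.~Hong, J.~W.~Siegel, Q.~Tan and J.~Xu. On the activation function dependence of the spectral bias of neural networks. arXiv:2208.04924, 2022.

\bibitem{klm} R.~M.~Karp, M.~Luby and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{J. Algorithms} 10, 1989.

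\bibitem{lenstra} H.~W.~Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.

\bibitem{mukherjee} A.~Mukherjee, M.~Fitzsimmons, D.~C.~Del Rey Fern\'andez and J.~Liu. Rigorous error certification for neural PDE solvers: from empirical residuals to solution guarantees. arXiv:2603.19165, 2026.

\bibitem{prv} P.~Petersen, M.~Raslan and F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21, 2021.

\bibitem{raissi} M.~Raissi, P.~Perdikaris and G.~E.~Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378, 2019.

\bibitem{rannen} A.~Rannen-Triki, M.~Berman, V.~Kolmogorov and M.~B.~Blaschko. Function norms for neural networks. \emph{ICCV Workshops}, 2019.

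\bibitem{wu} W.~Wu, V.~Lecomte, M.~Winer, G.~Robinson, J.~Hilton and P.~Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

\bibitem{xu} J.~Xu. Finite neuron method and convergence analysis. \emph{Commun. Comput. Phys.} 28, 2020.

\end{thebibliography}
\end{document}
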